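\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\SO}{SO(3)}
\newcommand{\SE}{SE(3)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tD}{t_{\mathcal{D}}}

\begin{document}
\begin{frontmatter}

\title{Almost Global Exponential Tracking and Robustness of Geometric Impedance Control on $\SE$ Away from Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric impedance control attaches the end-effector of a manipulator to a moving target by a spring and a damper on $\SE$. Its original stability guarantee is local and assumes that no external force acts.
In this paper, we analyze the two control laws of Seo et al.\ without modifying them, for six joints, arbitrary positive definite gains, and any reachable desired trajectory of bounded velocity.
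As long as the arm stays in a compact set of nonsingular configurations, the tracking error obeys an exponential input-to-state estimate after a delay that depends on the initial state.
On bounded sets of initial states the delay has an exponential tail in volume, and it is infinite only on a set of codimension at least one.
The disturbance may be any bounded signal, or an unbounded one with small impulses.
For almost every motion that remains in the compact set, the error tends to zero if and only if these impulses do.
The results extend to redundant arms, with null-space damping and a lower bound on one gain.
Examples show that the codimension and the exponential form of the tail are optimal, and that the velocity bound cannot be dropped for the first law.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec:1}
Impedance control \citep{hogan1985}, usually written in the operational space \citep{khatib1987}, prescribes how a manipulator yields to external forces. Building on \cite{bullo1999} and \cite{lee2010}, \cite{seo2023} derived two impedance control laws from a left-invariant potential on $\SE$. Their main theorems state that the desired motion is asymptotically stable if the Jacobian stays invertible and the external torque is zero.

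That conclusion is local, because the elastic force also vanishes at certain half-turns of the end-effector. For a time-invariant damped mechanical system with a Morse potential, such saddles attract only a null set \citep{koditschek1989}. In tracking, however, the inertia and Coriolis matrices vary along the desired trajectory, and the variation is not small. Moreover, the saddles form a continuum when the rotational stiffness has a repeated eigenvalue or the arm is redundant.

Almost global tracking has been obtained by changing the controller. \cite{maithripala2006} and \cite{welde2024} choose feedforward terms that make the error dynamics time-invariant, and then use a Morse potential. On $\SE$, the potential in the latter work needs distinct rotational stiffnesses, and disturbances are not considered. Hybrid feedback gives global tracking on $\SE$ \citep{wang2022}, at the price of jumps in the elastic force. For energy shaping with a time-varying inertia, the recent theorem of \cite{hampsey2025} gives local asymptotic stability.

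On robustness, the closest result is that of \cite{angeli2011}. They prove almost global input-to-state stability (ISS), in the sense of \cite{angeli2004}, for time-invariant gradient-like systems with isolated equilibria. It is an asymptotic bound in terms of the $L^\infty$ norm of the input. \cite{angeli2015} allow general invariant sets, but bound only the distance to their union, which includes the undesired ones. The time-varying theory of \cite{deng2026} is regional. In optimization, \cite{musat2026} prove avoidance of non-isolated saddles for sequences of maps that expand and contract along fixed subspaces. To our knowledge, no earlier result gives almost global tracking for the laws of \cite{seo2023}, even without disturbances.

In this paper, we prove such a result in a robust and quantitative form. We assume a reachable desired trajectory of bounded velocity, and follow a motion as long as it stays in a compact nonsingular set. For six joints and all positive definite gains, Theorem~\ref{thm:main} gives an exponential ISS estimate after a delay, and shows that long delays are exponentially rare. The disturbance is either bounded or has small impulses over unit time windows. Theorem~\ref{thm:iff} determines exactly which disturbances leave almost global tracking intact. Both theorems cover redundant arms if one gain is large relative to the desired velocity. Corollary~\ref{cor:stay} gives a condition on the initial energy that keeps the arm nonsingular under small disturbances.

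Our argument keeps the two-step plan of \cite{angeli2011}: a Lyapunov function limits the visits to the saddles, and a local argument shows that few motions stay there. The Lyapunov function has the usual cross term \citep{bullo1999,lee2010,seo2023}. Indefinite quadratic forms as a test for instability go back to Chetaev, and were used for pairs of orbits by \cite{lewowicz1980}. The impulse condition comes from the diminishing perturbations of \cite{strauss1967}. The new ingredient is a form, modeled on the energy of the \emph{difference} of two motions, that works for time-varying inertia, non-isolated saddles and persistent disturbances at once.

Section~\ref{Sec:2} describes the model. Section~\ref{Sec:3} presents the control law and the stability analysis. Section~\ref{Sec:4} tests the sharpness of the results on examples, and Section~\ref{Sec:5} concludes.

\section{Manipulator and Disturbance Model}\label{Sec:2}
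\subsection{Notation on $\SO$ and $\SE$}
We follow \cite{murray1994}. An element $g\in\SE$ is a homogeneous matrix with rotation $R$ and translation $p$. The hat map takes $\RR^3$ to $\mathfrak{so}(3)$ and $\RR^6$ to $\mathfrak{se}(3)$, with the translational part first, and $(\cdot)^\vee$ is its inverse. We write $\Ad_g\xi=(g\hat\xi g^{-1})^\vee$, $|\cdot|$ for the Euclidean norm, and $\vol$ for Lebesgue measure.

A subset of the $2n$-dimensional state space is called \emph{thin} if it is covered by countably many Lipschitz images of subsets of $\RR^{2n-1}$. Thin sets have zero volume and Hausdorff dimension at most $2n-1$. They are preserved by countable unions and by $C^1$ diffeomorphisms.

\subsection{Forward Kinematics}
We consider a serial arm on a fixed base with $n\ge6$ revolute joints. The joint vector $q$ lies in the $n$-torus $\mathcal S$, and
\[
g(q)=e^{\hat\xi_1q_1}\cdots e^{\hat\xi_nq_n}g(0),\quad V^b=(g^{-1}\dot g)^\vee=J(q)\dot q,
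\]
where $J\in\RR^{6\times n}$ is the body Jacobian. The reachable set $\mathcal R=p(\mathcal S)$ is compact. Where $J$ has rank six, we put $J^+=J^T(JJ^T)^{-1}$ and $\Pi=I-J^+J$. For $n=6$, $J^+=J^{-1}$ and $\Pi=0$.

\subsection{Manipulator Dynamics}
The equation of motion is
\begin{equation}\label{eq:robot}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=T+F(q)w(t).
\end{equation}
Here $M$ is smooth, symmetric and positive definite, and
\begin{equation}\label{eq:coriolis}
C_{ij}=\tfrac12\textstyle\sum_k(\partial_kM_{ij}+\partial_jM_{ki}-\partial_iM_{kj})\dot q_k,
\end{equation}
so that $\dot M-2C$ is skew-symmetric. The disturbance $w$ is locally integrable and the matrix $F$ is smooth. The choice $F=I$ describes joint torques, and $F=J^T$ describes a wrench on the end-effector.

\begin{assum}\label{as:1}
The set $\cD\subset\mathcal S$ is compact. On $\cD$, $J$ has rank six and $F$ has full column rank.
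\end{assum}

For a motion starting in $\cD$, the exit time $\tD\in[0,\infty]$ is the supremum of the times up to which it exists and stays in $\cD$. We measure the disturbance by its impulses:
\begin{equation}\label{eq:impulse}
\iota(t)=\max_{0\le h\le1}\Big|\int_t^{t+h}w(t')\,dt'\Big|,\qquad \eta=\sup_{t\ge0}\iota(t).
\end{equation}
Note that $\eta\le\|w\|_{L^p}$ for every $1\le p\le\infty$. Short impacts and fast vibrations can have a large amplitude and a small $\eta$.

\section{Almost Global Geometric Impedance Control on $\SE$}\label{Sec:3}
\subsection{Error Vectors and Control Law}
Let $g_d(t)$ be the desired pose, with translation $p_d$ and body velocity $V_d^b$.

\begin{assum}\label{as:2}
The velocity $V_d^b$ is locally absolutely continuous, and $p_d(t)\in\mathcal R$ and $|V_d^b(t)|\le\nu$ for all $t\ge0$.
\end{assum}

No bound on the desired acceleration is needed. Let $g_e=g_d^{-1}g$ have components $R_e,p_e$, and put $V_d^*=\Ad_{g_e^{-1}}V_d^b$ and $e_V=V^b-V_d^*$. For symmetric positive definite $K_p,K_R$, the potential and the elastic force of \cite{seo2023} are
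\begin{align*}
P(g_e)&=\tr\big(K_R(I-R_e)\big)+\tfrac12p_e^TK_pp_e,\\
f_g(g_e)&=\begin{bmatrix}f_p\\f_R\end{bmatrix}=\begin{bmatrix}R_e^TK_pp_e\\(K_RR_e-R_e^TK_R)^\vee\end{bmatrix}.
\end{align*}
The vector $f_g$ is the gradient of $\xi\mapsto P(g_ee^{\hat\xi})$ at zero. Let $B_K(g_e)$ be the Jacobian of $\xi\mapsto f_g(g_ee^{\hat\xi})$ at zero. Then
\begin{equation}\label{eq:kin}
\dot g_e=g_e\hat e_V,\qquad \dot P=f_g^Te_V,\qquad \dot f_g=B_Ke_V.
\end{equation}

Let $K_d$ be symmetric positive definite, $k_n>0$ and $\lambda_g\ge0$. We study the control law
\begin{equation}\label{eq:law}
\begin{aligned}
T&=M\dot v_r+Cv_r+G-J^Tf_g-K_q(\dot q-v_r),\\
v_r&=J^+(V_d^*-\lambda_gf_g),\quad K_q=J^TK_dJ+k_n\Pi.
\end{aligned}
\end{equation}
The matrix $K_q$ is positive definite on $\cD$. For $n=6$, \eqref{eq:law} is exactly the first ($\lambda_g=0$) or the second ($\lambda_g>0$) law of \cite{seo2023}, written in joint torques. For $n>6$ it is the natural extension, with the reference velocity of \cite{slotine1987} and null-space damping. The tracking error $\cE\ge0$ is defined by
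\[
\cE^2=\Psi+|e_V|^2+|\Pi\dot q|^2,\qquad \Psi=\tr(I-R_e)+\tfrac12|p_e|^2 .
\]

Let $0=h_0<h_1<\dots<h_m$, with $m\le3$, be the distinct eigenvalues of
\[
A=\operatorname{blkdiag}\big(0,\;2(\tr(K_R)I-K_R)\big)\in\RR^{4\times4},
\]
and put $k_*=\frac12\min_j(h_j-h_{j-1})$. The next lemma collects standard facts about $Z=\{f_g=0\}$. It is proved in Appendix~\ref{Sec:A}.

\begin{lem}\label{lem:crit}
The set $Z$ is compact and $P(Z)=\{h_0,\dots,h_m\}$. For $g_*\in Z$, the matrix $H_*=B_K(g_*)$ is symmetric, its negative eigenvalues are at most $-k_*$, and it has at least one if $g_*\ne I$. For $g_e$ in a compact set and $g_*\in Z$ nearest to $g_e$,
\[
\operatorname{dist}(g_e,g_*)\le c|f_g|,\qquad |P(g_e)-P(g_*)|\le c|f_g|^2 .
\]
In addition, $P/c\le\Psi\le cP$ and $|f_g|^2\le cP$. Where $P\le2h_1/3$, also $P\le c|f_g|^2$.
\end{lem}

For a redundant arm, the desired motion can separate nearby postures, and we need a bound $\ell\nu$ on the rate of this separation. Put $\ell=0$ if $n=6$. Otherwise put $\ell=\ell_1(1+\ell_2)\ell_3$, where for all $q\in\cD$ and all $g_d$ with $p_d\in\mathcal R$,
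\begin{gather*}
|J^+V_d^*|\le\ell_1|V_d^b|,\qquad\|\partial_q(J^+V_d^*)\|\le\ell_1|V_d^b|,\\
\|\dot\Pi\|\le\ell_2|\dot q|,\qquad 1+\|J^+\|\le\ell_3 .
\end{gather*}
Thus $\ell$ depends only on the kinematics and on $\cD$.

\begin{assum}\label{as:3}
The gains satisfy $k_*\lambda_g\ge2\ell\nu$.
\end{assum}

This assumption is void for six-joint arms and for constant targets ($\nu=0$).

We fix $r>0$ and take initial states in
\[
\Omega_r=\{(q,\dot q):q\in\cD,\ |\dot q|\le r\}.
\]
From now on, $c$ and the constants in $O(\cdot)$ may change from line to line. They depend only on the manipulator, $F$, the gains, $\cD$, $\nu$ and $r$. They do not depend on time or on the particular $g_d$ and $w$.

\subsection{Dissipation along One Motion}
We first remove $w$ from the dynamics by a filter, which serves only the analysis. Let
\[
\dot y=-y+w,\quad y(0)=0,\quad s=\dot q-v_r-M^{-1}Fy .
\]
As derived in Appendix~\ref{Sec:A}, $|y|\le2\eta$, and the state $x=(q,s)$ obeys
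\begin{equation}\label{eq:err}
\begin{aligned}
\dot q&=J^+V_d^*-\lambda_gJ^+f_g+s+d_1,\\
M\dot s&=-(C+K_q)s-J^Tf_g+d_2 .
\end{aligned}
\end{equation}
In particular, $e_V=Js-\lambda_gf_g+Jd_1$. The right-hand sides are smooth functions of $x$ and of the continuous signals $g_d,V_d^b,y$. For $q\in\cD$ and $\eta\le1$, we have $|d_1|\le c\eta$ and $|d_2|\le c\eta(1+|s|)$. For bounded $s$, the $x$-derivatives of $d_1,d_2$ are $O(\eta)$ as well.

With $Y=(J^+)^TM$ and $\varepsilon>0$, define
\begin{gather*}
K=\tfrac12s^TMs,\qquad U=K+P+\varepsilon f_g^TYs,\\
z=(|f_g|^2+|s|^2)^{1/2}.
\end{gather*}

\begin{lem}\label{lem:lyap}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $\delta_0,c_0>0$, independent of $r$, such that for $\eta\le\delta_0$ and $q\in\cD$,
\begin{equation}\label{eq:apriori}
\dot K\le c_0-K/c_0 .
\end{equation}
Hence, up to time $\tD$, motions from $\Omega_r$ stay in a compact set $\mathcal B=\cD\times\{|s|\le r_1\}$ with $r_1\ge1$. For every sufficiently small $\varepsilon$ there are $a,b>0$ such that on $\mathcal B$,
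\begin{gather}
|U-(K+P)|\le c\varepsilon(K+P)\le\tfrac14(K+P),\label{eq:equiv}\\
\dot U\le-az^2+b\eta^2 .\label{eq:Udot}
\end{gather}
\end{lem}
\begin{pf}
By skew-symmetry, $\dot K=-s^TK_qs-s^TJ^Tf_g+s^Td_2$. Since $f_g$ is bounded, \eqref{eq:apriori} follows for small $\delta_0$. The bound $|f_g|^2\le cP$ gives \eqref{eq:equiv}. On $\mathcal B$, by \eqref{eq:kin}, \eqref{eq:err} and $JJ^+=I$,
\begin{align*}
\dot K+\dot P&=-s^TK_qs-\lambda_g|f_g|^2+O(\eta z),\\
\tfrac{d}{dt}(f_g^TYs)&=-|f_g|^2+(Js-\lambda_gf_g)^TB_K^TYs\\
&\quad+f_g^T\big(\dot Y-(J^+)^T(C+K_q)\big)s+O(\eta z)\\
&\le-\tfrac12|f_g|^2+c|s|^2+O(\eta z).
\end{align*}
The last step uses that $\dot q$ is bounded on $\mathcal B$. For small $\varepsilon$ we obtain $a>0$ with
\begin{equation}\label{eq:Udot2}
\dot U\le-2az^2-\lambda_g|f_g|^2+c\eta z,
\end{equation}
and Young's inequality gives \eqref{eq:Udot}.
\end{pf}

We fix $\varepsilon$ so small that, in addition, for all vectors $\sigma,\phi$,
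\begin{equation}\label{eq:eps}
\tfrac12\sigma^TM\sigma+\varepsilon\phi^TY\sigma\ge-|\phi|^2/(2k_*).
\end{equation}
The \emph{delay} of a motion and the neighborhood of the saddles are defined by
\begin{align}
\tau&=\min\big\{\tD,\ \inf\{t\ge0:U(t)\le h_1/2\}\big\},\label{eq:tau}\\
\cN(t)&=\{x:\ q\in\cD,\ z\le\rho_1,\ P\ge h_1/2\},\nonumber
\end{align}
where $\rho_1>0$ is chosen below. The set $\cN(t)$ depends on time through $g_d$.

\begin{lem}\label{lem:visits}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. For every sufficiently small $\rho_1$ there are $\delta,\theta_0>0$ such that, if $\eta\le\delta$, every motion from $\Omega_r$ has the following properties up to time $\tD$.
\begin{enumerate}
\item $\dot U<0$ whenever $U=h_1/2$.
\item The interval $[0,\tau)$ contains at most three intervals, called visits, on which $x(t)\in\cN(t)$, and its remaining part has total length at most $\theta_0$.
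\end{enumerate}
\end{lem}
\begin{pf}
On $\mathcal B$, Lemma~\ref{lem:crit} gives $\min_j|U-h_j|\le c_1z^2$, and $z$ is Lipschitz in time with some constant $L$. Choose $0<\rho_2<\rho_1/2$ so small that $\beta=2c_1\rho_2^2$ satisfies
\[
\beta<k_*/2,\qquad 2\beta<a\rho_1^3/(16L).
\]
Then choose $\delta\le\min\{\delta_0,\rho_1\}$ with $b\delta^2\le a\rho_2^2/2$. By \eqref{eq:Udot},
\begin{equation}\label{eq:drop}
z\ge\rho_2\quad\Longrightarrow\quad\dot U\le-az^2/2 .
\end{equation}
The bands $I_j=[h_j-\beta,h_j+\beta]$ are disjoint and do not contain $h_1/2$. If $U$ is not interior to a band, then $z^2\ge2\rho_2^2$ and $\dot U\le-a\rho_2^2$. This proves (1). It also shows that such levels are crossed only downward. Hence the total time spent outside the bands is bounded, and the times $t<\tau$ with $U\in I_j$ form an interval $\mathcal T_j$. The interval $\mathcal T_0$ is empty.

For $j\ge1$, define the visit as the convex hull of the times in $\mathcal T_j$ at which $z\le\rho_2$. The rest of $\mathcal T_j$ consists of at most two intervals. By \eqref{eq:drop}, each has length at most $4\beta/(a\rho_2^2)$.

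Suppose that $z>\rho_1$ at some time of the visit. Since the last earlier time with $z=\rho_1/2$, at least $\rho_1/(2L)$ has elapsed. By \eqref{eq:drop}, $U$ has meanwhile fallen by at least $a\rho_1^3/(16L)>2\beta$, which is impossible within $I_j$. Thus $z\le\rho_1$ on the visit. Finally, $P\ge U-c\rho_1^2\ge3h_1/4-c\rho_1^2\ge h_1/2$ there, if $\rho_1$ is small.
\end{pf}

\subsection{Dissipation between Two Motions}
We next show that long visits are rare. Under a disturbance the saddles are no longer solutions, so we compare two motions with each other. Let $X(t_1,\theta)$ be the compact set of states $x(t_1)$ for which $x(t)\in\cN(t)$ for all finite $t\in[t_1,t_1+\theta]$.

\begin{lem}\label{lem:cone}
Suppose Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold, and let $\mu=k_*(\lambda_g+a)$. If $\rho_1$ is sufficiently small and $\eta\le\rho_1$, then for all $t_1,\theta\ge0$,
\[
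\vol X(t_1,\theta)\le ce^{-\mu\theta/2},
\]
and $X(t_1,\infty)$ is thin.
\end{lem}
\begin{pf}
Let $x,x'$ solve \eqref{eq:err} with the same $g_d$ and $w$, and write $\Delta=x'-x=(\Delta_q,\sigma)$. Suppose for now that both lie in $\cN(t)$ and that $|\Delta|\le\rho$, where $\rho\ge\rho_1$ is small. The constants in Steps 1--3 do not depend on $\rho$ or $\rho_1$. All matrices are evaluated along $x$. Define $\xi,H,\phi,u,\zeta$ by
\begin{gather*}
e^{\hat\xi}=g(q)^{-1}g(q'),\quad H=\tfrac12(B_K+B_K^T),\quad\phi=H\xi,\\
u=(\xi,\Pi\Delta_q),\qquad\zeta^2=|\phi|^2+|\sigma|^2,
\end{gather*}
with $\xi$ near zero. Since $\xi=J\Delta_q+O(|\Delta_q|^2)$, the norms $|u|$ and $|\Delta_q|$ are comparable. By Lemma~\ref{lem:crit}, $H$ and $B_K$ are within $O(\rho)$ of the matrix $H_*$ of a nearest $g_*\in Z$. Since $P\ge h_1/2$, we have $g_*\ne I$. Also $\dot H=O(\rho)$, because $e_V=O(\rho)$.

Appendix~\ref{Sec:A} shows that, up to errors $O(\rho|\Delta|)$,
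\begin{equation}\label{eq:diff}
\begin{aligned}
f_g'-f_g&=\phi,\qquad\dot\xi=J\sigma-\lambda_g\phi,\\
M\dot\sigma&=-(C+K_q)\sigma-J^T\phi,\\
|\tfrac{d}{dt}(\Pi\Delta_q)|&\le\ell\nu|u|+|\sigma| .
\end{aligned}
\end{equation}

\emph{Step 1: an indefinite form.} For $0<\kappa\le k_*/4$, put
\[
Q_0=\tfrac12\sigma^TM\sigma+\tfrac12\xi^TH\xi+\varepsilon\phi^TY\sigma,\quad Q=Q_0+\kappa|u|^2 .
\]
By \eqref{eq:diff}, the computation leading to \eqref{eq:Udot2} applies with $(\sigma,\phi,\frac12\xi^TH\xi,H)$ in place of $(s,f_g,P,B_K)$. As $\|H\|\le\|B_K\|$, the same $a$ works, and
\begin{equation}\label{eq:Q0dot}
\dot Q_0\le-2a\zeta^2-\lambda_g|\phi|^2+c\rho|\Delta|^2 .
\end{equation}
The matrix $H_*$ has no eigenvalue in $(-k_*,0)$. Therefore $\xi^TH_*\xi\ge-|H_*\xi|^2/k_*$, even if $H_*$ is singular. Together with \eqref{eq:eps}, this gives
\begin{equation}\label{eq:Q0low}
Q_0\ge-|\phi|^2/k_*-c\rho|\Delta|^2 .
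\end{equation}
Hence $\dot Q_0-\mu Q_0\le-a\zeta^2+c\rho|\Delta|^2$. Next, by \eqref{eq:diff},
\[
\tfrac{d}{dt}|u|^2\le2\ell\nu|u|^2+c|u|\zeta+c\rho|\Delta|^2,
\]
and $\mu-2\ell\nu\ge k_*a$ by Assumption~\ref{as:3}. It follows that
\[
\dot Q-\mu Q\le-a\zeta^2-\kappa k_*a|u|^2+c\kappa|u|\zeta+c\rho|\Delta|^2,
\]
with $c$ independent of $\kappa$. Fix $\kappa$ so small that the first three terms form a negative definite form in $(\zeta,|u|)$. Since $|\Delta|^2\le c(\zeta^2+|u|^2)$, for small $\rho$ we get
\begin{equation}\label{eq:Qdot}
\dot Q\le\mu Q .
\end{equation}

\emph{Step 2: pairs with $Q\le0$ are close.} If $Q\le0$, then \eqref{eq:Q0low} gives $\kappa|u|^2\le|\phi|^2/k_*+c\rho|\Delta|^2$, and so $|\Delta|\le c\zeta$ for small $\rho$. The first relation in \eqref{eq:diff} gives $\zeta\le z+z'+c\rho|\Delta|$. For small $\rho$, therefore,
\begin{equation}\label{eq:close}
Q\le0\quad\Longrightarrow\quad|\Delta|\le c_2\rho_1 .
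\end{equation}

\emph{Step 3: a negative direction.} Let $x,x'\in\cN(t_1)$ lie in a ball of radius $\rho/4$ centered at a point of $\cN(t_1)$. Freeze $M,Y,J,\Pi,H_*$ at the center. Replacing $\xi$ by $J\Delta_q$ and $H$ by $H_*$ turns $Q$ into a quadratic form in $\Delta$ with bounded coefficients, at the cost of an error $O(\rho|\Delta|^2)$.

Let $v$ be a unit eigenvector of $H_*$ with a negative eigenvalue. At $\Delta=(J^+v,0)$, the frozen form is at most $-k_*/2+\kappa\le-k_*/4$. Let $e$ be the unit vector in this direction, and write $\Delta=\vartheta e+\Delta^\perp$ with $\Delta^\perp\perp e$. By Young's inequality, for small $\rho$ there are $c_3,c_4>0$ with
\begin{equation}\label{eq:neg}
Q(t_1)\le-2c_3\vartheta^2+c_4|\Delta^\perp|^2 .
\end{equation}

\emph{Step 4: the volume bound.} Fix $\rho$ as required above, and let $\rho_1\le\min\{\rho,\rho/(2c_2)\}$. Take two points of $X(t_1,\theta)$ in a ball as in Step~3, and suppose that $c_3\vartheta^2>c_4|\Delta^\perp|^2$. As long as $|\Delta|\le\rho$, \eqref{eq:Qdot} and \eqref{eq:neg} give
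\[
Q(t)\le-c_3\vartheta^2e^{\mu(t-t_1)}<0,
\]
where $\vartheta$ refers to time $t_1$. Then \eqref{eq:close} gives $|\Delta|\le\rho/2$. By continuity, both inequalities persist up to $t_1+\theta$. As $Q$ is bounded, $|\vartheta|\le ce^{-\mu\theta/2}$. Thus \emph{any} two points of $X(t_1,\theta)$ in the ball satisfy
\[
|\vartheta|\le c|\Delta^\perp|+ce^{-\mu\theta/2}.
\]
Each line parallel to $e$ therefore meets this part of $X(t_1,\theta)$ in a set of diameter at most $ce^{-\mu\theta/2}$, and Fubini's theorem bounds its volume. For $\theta=\infty$, this part is a Lipschitz graph over a subset of $e^\perp$. Finally, a maximal $\rho/4$-separated subset of $\cN(t_1)\subset\mathcal B$ gives a cover by such balls, and their number is bounded independently of $t_1$.
\end{pf}

\subsection{Almost Global Tracking under Disturbances}
We can now state the main result.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold, and let $r>0$. Consider the manipulator \eqref{eq:robot} with the control law \eqref{eq:law}. There are $c,\alpha,\gamma,\delta>0$, depending only on the manipulator, $F$, the gains, $\cD$, $\nu$ and $r$, with the following property. For every $g_d$ and every $w$ with $\eta\le\delta$, there is a measurable function $\tau:\Omega_r\to[0,\infty]$ such that:
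\begin{enumerate}
\item Every motion from $\Omega_r$ satisfies, for finite $t\le\tD$,
\begin{equation}\label{eq:iss}
\cE(t)\le c\,e^{-\alpha\max\{t-\tau,0\}}\,\cE(0)+\gamma\eta .
\end{equation}
Moreover, $\tau=0$ if $\cE(0)\le1/c$.
\item $\vol\{\tau>\theta\}\le ce^{-\alpha\theta}$ for all $\theta\ge0$.
\item The set $\{\tau=\infty\}$ is compact and thin.
\end{enumerate}
For essentially bounded $w$ of any size, the same holds with $\|w\|_{L^\infty}$ in place of $\eta$ in \eqref{eq:iss}.
\end{thm}
\begin{pf}
Choose $\rho_1$ small enough for Lemmas~\ref{lem:visits} and~\ref{lem:cone}. Take $\delta$ from Lemma~\ref{lem:visits} and $\tau$ from \eqref{eq:tau}. By part (1) of that lemma, for $\theta>0$ we have $\tau\ge\theta$ exactly when $q\in\cD$ and $U\ge h_1/2$ on $[0,\theta]$. This is a closed condition on the initial state. Hence $\tau$ is measurable and $\{\tau=\infty\}$ is compact.

\emph{Part (1).} By Lemma~\ref{lem:crit}, \eqref{eq:err}, \eqref{eq:equiv} and $y(0)=0$,
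\[
\cE\le c(\sqrt U+\eta),\qquad\sqrt{U(0)}\le c\,\cE(0).
\]
If $U(0)\le h_1/2$, then $\tau=0$. Otherwise $U(t)\le cU(0)$ up to time $\tD$, because $U$ is bounded on $\mathcal B$. This proves \eqref{eq:iss} for $t\le\tau$.

If $\tau<\tD$, then $U(\tau)\le U(0)$, and $U\le h_1/2$ from $\tau$ up to $\tD$. There $P\le2h_1/3$ by \eqref{eq:equiv}, so $U\le cz^2$ by Lemma~\ref{lem:crit}. Now \eqref{eq:Udot} gives $\dot U\le-2\alpha U+b\eta^2$ for some $\alpha>0$, and \eqref{eq:iss} follows.

\emph{Part (2).} At $t=0$, the change from $(q,\dot q)$ to $x$ is a volume-preserving diffeomorphism. Let $\Phi_k$ be the flow of \eqref{eq:err} from time $0$ to the integer time $k$. It is a $C^1$ diffeomorphism between open sets. If $L_1$ bounds the absolute value of the divergence on $\mathcal B$, Liouville's formula gives $\det D\Phi_k\ge e^{-L_1k}$ at the initial states in $\Omega_r$ with $\tD\ge k$. Put $\Lambda=2(L_1+1)/\mu$.

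Suppose that no visit of a given motion contains an interval $[k,k+\Lambda k+\theta]$ with an integer $k\ge0$. Then a visit starting at time $t$ ends by time $(1+\Lambda)(t+1)+\theta$. There are at most three visits, and the remaining time is at most $\theta_0$. Hence $\tau\le c_5(1+\theta)$ for a constant $c_5$. Consequently, if $\tau>c_5(1+\theta)$, then $x(k)\in X(k,\Lambda k+\theta)$ for some $k\le\tD$. By Lemma~\ref{lem:cone},
\begin{align*}
\vol\{\tau>c_5(1+\theta)\}&\le c\sum_{k\ge0}e^{L_1k}e^{-\mu(\Lambda k+\theta)/2}\\
&=c\,e^{-\mu\theta/2}\sum_{k\ge0}e^{-k}.
\end{align*}
Since $\Omega_r$ has finite volume, (2) follows after decreasing $\alpha$.

\emph{Part (3).} If $\tau=\infty$, one visit is unbounded. Thus $\{\tau=\infty\}$ lies in $\bigcup_k\Phi_k^{-1}(X(k,\infty))$, which is thin.

Finally, let $w$ be essentially bounded. If $\|w\|_{L^\infty}\le\delta$, use $\eta\le\|w\|_{L^\infty}$. Otherwise let $\bar s=\dot q-v_r$, which satisfies
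\begin{equation}\label{eq:sbar}
M\dot{\bar s}+(C+K_q)\bar s+J^Tf_g=Fw .
\end{equation}
The derivative of $\frac12\bar s^TM\bar s$ is at most $-|\bar s|^2/c+c(1+|w|)^2$. Hence $\cE\le c(1+\|w\|_{L^\infty})\le c(1+1/\delta)\|w\|_{L^\infty}$ up to time $\tD$, and we may take $\tau=0$.
\end{pf}

The next theorem shows that the impulse is the right measure of the disturbance, since it also bounds the error from below. Put $\eta_\infty=\limsup_{t\to\infty}\iota(t)$.

\begin{thm}\label{thm:iff}
Suppose Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold, and consider \eqref{eq:robot} with the control law \eqref{eq:law}. There are $\delta_1,\gamma_1>0$ such that, for every $g_d$ and every locally integrable $w$, all motions with $\tD=\infty$ that start outside a thin set, which depends on $g_d$ and $w$, satisfy the following.
\begin{enumerate}
\item If $\eta_\infty<\delta_1$, then
\[
\eta_\infty/\gamma_1\le\limsup_{t\to\infty}\cE(t)\le\gamma_1\eta_\infty .
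\]
\item $\cE(t)\to0$ if and only if $\eta_\infty=0$.
\end{enumerate}
\end{thm}
\begin{pf}
Apply \eqref{eq:apriori} with the filter restarted at a late time. It gives a constant $r_0$ such that $|\dot q|\le r_0$ eventually, whenever $\tD=\infty$ and $\eta_\infty<\delta_0$. Let $\delta_1\le\delta_0$ and $\gamma$ be the constants $\delta$ and $\gamma$ of Theorem~\ref{thm:main} for $r=r_0$.

Suppose $\eta_\infty<\delta_1$. For every large integer $k$ we have $\eta_k:=\sup_{t\ge k}\iota(t)\le\delta_1$, so Theorem~\ref{thm:main} applies with initial time $k$. Pull each of its exceptional sets back to time $0$ by the flow, and take the union over $k$. This set is thin. A motion with $\tD=\infty$ that starts outside it satisfies $\limsup\cE\le\gamma\eta_k$ for all large $k$. This proves the upper bound in (1) and the ``if'' part of (2).

For the converse, multiply \eqref{eq:sbar} by $(F^TF)^{-1}F^T$, integrate over $[t,t+h]$, and integrate the first term by parts. Since $|\bar s|+|f_g|\le c\,\cE$ and $|\dot q|\le c(1+\cE)$, every motion in $\cD$ satisfies
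\[
\iota(t)\le c\sup_{[t,t+1]}(\cE+\cE^2),
\]
with $c$ independent of $r$. This proves the ``only if'' part. It also gives the lower bound in (1), because $\cE$ is bounded by a constant once $|\dot q|\le r_0$.
\end{pf}

The requirement $\tD=\infty$ can be verified in advance from the initial energy. The energy is allowed to exceed the saddle levels $h_j$.

\begin{cor}\label{cor:stay}
In the setting of Theorem~\ref{thm:main}, suppose that $P(g_d(t)^{-1}g(q))\ge h$ for all $t\ge0$ and $q\in\partial\cD$, and let $0\le h'<h$. If $\eta$ is sufficiently small, every motion from $\Omega_r$ with $K(0)+P(0)\le h'$ has $\tD=\infty$.
\end{cor}
\begin{pf}
Choose $h''\in(h',h)$ different from all $h_j$. Repeat the first paragraph of the proof of Lemma~\ref{lem:visits} with smaller constants. Take $\varepsilon$ so small that $(1+c\varepsilon)h'<h''<(1-c\varepsilon)h$, with $c$ from \eqref{eq:equiv}, and take $\rho_2$ so small that $h''$ lies in no band. Then $U<h''$ holds initially and persists up to $\tD$. Hence $P<h$, and $q$ cannot reach $\partial\cD$.
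\end{pf}

\begin{rem} Comments on Theorems~\ref{thm:main} and~\ref{thm:iff}
\begin{enumerate}
\item Let $n=6$ and $w=0$, and exhaust the nonsingular states by countably many sets $\Omega_r$. Under Assumption~\ref{as:2}, for either law and all gains, every motion starting outside a thin set either tracks exponentially or comes arbitrarily close to a kinematic singularity.
\item Splitting $\Omega_r$ at $\tau=t/2$ gives a mean-square estimate without any delay:
\[
\int_{\Omega_r\cap\{\tD\ge t\}}\cE(t)^2\,d\!\vol\le c\,(e^{-\alpha t/2}+\eta^2).
\]
\item The condition $\eta_\infty=0$ holds for every $w\in L^p$ with $1\le p<\infty$. It also holds for some growing signals, such as $w(t)=w_0\,t\sin t^3$.
\item The disturbance is $F(q)w(t)$ with a prescribed signal $w$. Forces from an environment that reacts to the motion are not covered by the volume and dimension bounds.
\end{enumerate}
\end{rem}

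\section{Analytical Examples}\label{Sec:4}
In this section $n=6$ and $w=0$, and $e_i$ denotes the $i$th coordinate vector. We first show that parts (2) and (3) of Theorem~\ref{thm:main} have the best possible form.

\begin{prop}\label{prop:sharp}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold with a constant $g_d$, and let the largest eigenvalue of $K_R$ be simple. Suppose $f_g=0$ and $P=h_1$ at an interior point $q_*$ of $\cD$. Then any measurable $\tau$ satisfying \eqref{eq:iss} is infinite on an $11$-dimensional manifold, and $\vol\{\tau>\theta\}\ge e^{-c\theta}/c$ for some $c>0$ and all $\theta\ge0$.
\end{prop}
\begin{pf}
The closed loop is time-invariant and $(q_*,0)$ is an equilibrium. The eigenvalue $h_1$ of $A$ is simple, so by Appendix~\ref{Sec:A} the matrix $H_*$ is invertible with exactly one negative eigenvalue. For small $\varepsilon$, the same is true of the matrix $S$ of the form $Q_0$ in $(\xi,\sigma)$. By \eqref{eq:Q0dot}, the linearization $\mathcal A$ satisfies $S\mathcal A+\mathcal A^TS<0$. The inertia theorem \citep{ostrowski1962} states that $\mathcal A$ then has no imaginary eigenvalues, and has as many eigenvalues in the right half-plane as $S$ has negative ones. The stable manifold therefore has dimension $11$. On a small compact disk in it, $\tD=\infty$ and $\cE$ stays bounded away from zero, so $\tau=\infty$.

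By Gronwall's inequality, a motion starting within $e^{-c\theta}/c$ of this disk stays near $(q_*,0)$ up to time $\theta$. Then \eqref{eq:iss} forces $\tau\ge\theta-c$, which gives the volume bound.
\end{pf}

This situation occurs on ordinary arms. Let the third axis of the end-effector frame be the last joint axis, and let $g_d=g(q_0)$ with $q_0$ nonsingular. Take $K_R=\operatorname{diag}(1,1,k)$ and $K_p=kI$ with $k>1$. The rank of $J$ does not depend on $q_6$, so the circle $q_0+\RR e_6$ is nonsingular. It contains the saddle $q_*=q_0+\pi e_6$, at level $h_1=4$. Let $\cD$ be a narrow closed tube around the circle on which $g$ is injective and $J$ is invertible. On $\partial\cD$, $g_e$ is never a pure rotation about the third axis, so $\min_{\partial\cD}P\to\infty$ as $k\to\infty$. For large $k$, Corollary~\ref{cor:stay} thus certifies initial energies far above the saddle level, where the decrease of energy alone does not decide convergence.

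We turn to the velocity bound in Assumption~\ref{as:2}. It is not listed by \cite{seo2023}, although their proof for the first law treats the norm of the Coriolis matrix as a constant. Without the bound, even local attractivity can fail for that law.

\begin{prop}\label{prop:fast}
Let $\lambda_g=0$, and let $q_0$ be nonsingular with $\nabla M_{11}(q_0)\ne0$. For any $K_p,K_R,K_d$ there is a smooth reachable desired trajectory of unbounded velocity with the following property. Some motions with arbitrarily small $\cE(0)$ stay in a compact nonsingular set and satisfy $\Psi\not\to0$.
\end{prop}
\begin{pf}
Let $g_d=g(q_0+\psi e_1)$ with $\psi(t)=\omega_0(e^t-1)$, and put $\tilde q=q-\psi e_1$. Then $v_r=\dot\psi e_1$, $s=\dot{\tilde q}$ and $g_e=g(q_0)^{-1}g(\tilde q)$. Neither $M$ nor $J$ depends on $q_1$. Start from $s(0)=0$ and $\tilde q(0)=q_0+\rho\nabla M_{11}(q_0)$ with a small $\rho>0$. Since $\dot K+\dot P=-s^TK_qs\le0$ and $g$ is a diffeomorphism near $q_0$,
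\[
|s|+|f_g|+|\tilde q-q_0|\le c\rho\qquad(t\ge0),
\]
with $c$ independent of $\omega_0$ and $\rho$.

By \eqref{eq:coriolis} and $\dot q=s+\dot\psi e_1$, we have $(Cs)_1=(\dot Ms)_1+\frac12\dot\psi\dot M_{11}$. The first row of the second equation in \eqref{eq:err} becomes
\[
\dot M_{11}=-\frac{2e^{-t}}{\omega_0}\Big(\tfrac{d}{dt}(Ms)_1+(K_qs+J^Tf_g)_1\Big).
\]
Integration by parts shows that $M_{11}$ never differs from its initial value by more than $c\rho/\omega_0$. Initially it exceeds $M_{11}(q_0)$ by at least $\frac12\rho|\nabla M_{11}(q_0)|^2$. For a sufficiently large $\omega_0$ and all small $\rho$, therefore, $\tilde q\not\to q_0$ and so $\Psi\not\to0$.
\end{pf}

\section{Conclusion and Future Works}\label{Sec:5}
Away from kinematic singularities and for bounded desired velocities, the geometric impedance control laws for six-joint arms track exponentially from almost every initial state. No change of the feedforward terms and no condition on the gains beyond positive definiteness is needed. Long transients are exponentially rare, and small disturbances leave a residual error comparable to their impulses.

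For redundant arms we needed Assumption~\ref{as:3}, and we do not know whether it can be removed. We also do not know whether the second law needs the velocity bound. Time-varying stiffness and reactive environments are left for future work.

\appendix
\section{}\label{Sec:A}

\subsection{Proof of Lemma~\ref{lem:crit}}
Let $\chi=(\chi_0,\chi_v)$ be a unit quaternion of $R_e$, so that $R_e=I+2\chi_0\hat\chi_v+2\hat\chi_v^2$. Then
\[
P=\chi^TA\chi+\tfrac12p_e^TK_pp_e,\qquad\Psi=4|\chi_v|^2+\tfrac12|p_e|^2 .
\]
The curve $R_ee^{t\hat\omega}$ lifts to a great circle of speed $|\omega|/2$. Differentiating along such circles gives
\[
|f_R|=|A\chi-(\chi^TA\chi)\chi|,\qquad|f_p|=|K_pp_e| .
\]
These formulas show that $P/c\le\Psi\le cP$ and $|f_g|^2\le cP$. They also show that $Z$ consists of the poses with $p_e=0$ and $\chi$ an eigenvector of $A$.

At such a pose, with eigenvalue $h_j$, the matrix $B_K$ is the Hessian of $P$. It is block diagonal, with the positive definite translational block $R_e^TK_pR_e$. Its rotational block is orthogonally equivalent to $\frac12(A-h_jI)$ restricted to $\chi^\perp$. The eigenvalues of this block have the form $(h_i-h_j)/2$, and they include $-h_j/2$ if $j\ge1$.

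For a general pose, let $h_j$ be the eigenvalue nearest to $\chi^TA\chi$. All the others are at distance at least $k_*$ from $\chi^TA\chi$. Hence the component of $\chi$ orthogonal to the eigenspace of $h_j$ has norm at most $|f_R|/k_*$. This gives $\operatorname{dist}(g_e,Z)\le c|f_g|$, and Taylor's formula gives $|P-P(g_*)|\le c|f_g|^2$. If $P\le2h_1/3$, then $|P-h_j|\ge P/2$ for every $j$, which proves the last claim.

\subsection{Derivation of the error dynamics \eqref{eq:err}}
Let $[t_1,t_2]\subset[0,t]$ have length at most one, and put $W(t')=\int_{t'}^{t_2}w$. Integration by parts gives
\[
\int_{t_1}^{t_2}e^{t'-t}w\,dt'=e^{t_1-t}W(t_1)+\int_{t_1}^{t_2}e^{t'-t}W\,dt',
\]
which has norm at most $e^{t_2-t}\eta$. Summing over $t_2=t,t-1,\dots$ yields $|y(t)|\le\eta/(1-e^{-1})\le2\eta$.

Substituting \eqref{eq:law} into \eqref{eq:robot} gives \eqref{eq:sbar}. With $\Gamma=M^{-1}F$ we have $\bar s=s+\Gamma y$, and the terms in $w$ cancel. This gives \eqref{eq:err} with
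\[
d_1=\Gamma y,\qquad d_2=\big(F-(C+K_q)\Gamma-M\dot\Gamma\big)y .
\]
Here $C$ and $\dot\Gamma$ are linear in $\dot q$, which is given by the first line of \eqref{eq:err}. The stated bounds follow, since $g_d$ and $V_d^b$ range over compact sets.

\subsection{Derivation of the difference equations \eqref{eq:diff}}
In the setting of Lemma~\ref{lem:cone}, the quantities $s,f_g,e_V,\dot s,d_1,d_2$ are $O(\rho)$ for both motions, and $d_i'-d_i=O(\rho|\Delta|)$. For small $\rho$, the segment from $q$ to $q'$ lies in a fixed compact neighborhood of $\cD$ on which $J$ has rank six.

Since $g_e'=g_ee^{\hat\xi}$,
\[
f_g'-f_g=B_K\xi+O(|\xi|^2)=\phi+O(\rho|\Delta|).
\]
It follows that $e_V'-e_V=J\sigma-\lambda_g\phi+O(\rho|\Delta|)$. By \eqref{eq:kin},
\[
\big(e^{-\hat\xi}\tfrac{d}{dt}e^{\hat\xi}\big)^\vee=e_V'-\Ad_{e^{-\hat\xi}}e_V .
\]
The left-hand side equals $(I+O(|\xi|))\dot\xi$. Hence $\dot\xi=e_V'-e_V+O(\rho|\Delta|)$, which is the second relation.

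Subtracting the equations for $s'$ and $s$ gives
\begin{align*}
M\dot\sigma={}&-(C+K_q)\sigma-J^T(f_g'-f_g)\\
&-(M'-M)\dot s'-(C'+K_q'-C-K_q)s'\\
&-(J'-J)^Tf_g'+d_2'-d_2 ,
\end{align*}
and the last two lines are $O(\rho|\Delta|)$.

The last relation is trivial for $n=6$. For $n>6$, we have $|\dot q|\le\ell_1\nu+O(\rho)$. Since $\Pi J^+=0$, the first line of \eqref{eq:err} gives
\[
|\Pi\dot\Delta_q|\le\ell_1\nu|\Delta_q|+|\sigma|+O(\rho|\Delta|).
\]
Therefore
\[
|\tfrac{d}{dt}(\Pi\Delta_q)|\le\ell_1(1+\ell_2)\nu|\Delta_q|+|\sigma|+O(\rho|\Delta|).
\]
Finally, $\Delta_q=J^+J\Delta_q+\Pi\Delta_q$ gives $|\Delta_q|\le\ell_3|u|+O(\rho|\Delta|)$, which completes \eqref{eq:diff}.

\end{document}
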